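# SHORT PROOFS FOR BALANCED BISUBMODULAR POLYHEDRA AND BIDIRECTED FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** A bisubmodular system on a finite set $V$ determines a possibly unbounded polyhedron in $\mathbf{R}^V$. Ando, Fujishige and Naitoh proved two representation theorems for such polyhedra. The polyhedron of a balanced system is the convex hull of the base polyhedra of its orthants, and the polyhedron of the cut function of a bidirected network consists of the boundaries of its real-valued flows.

We give short, self-contained proofs of both theorems in their original generality, including non-pointed polyhedra, self-loops and infinite capacities. The first proof moves a point along a coordinate line. The second takes a least-squares flow and reads a cut from the signs of its error. We also recover the characterization of balanced systems by characteristic cones and the description of the flow polyhedron by the signed covering network.

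## 1. Introduction

Let $V$ be a nonempty finite set. We identify a pair $(X,Y)$ of disjoint subsets of $V$ with the vector that is $1$ on $X$, $-1$ on $Y$ and $0$ elsewhere, and write $3^V=\{0,\pm1\}^V$. The *reduced union* and *intersection* of $p,q\in3^V$ are then

$$(p\sqcup q)(v)=\operatorname{sgn}(p(v)+q(v)),\qquad (p\sqcap q)(v)=\begin{cases}p(v)&\text{if }p(v)=q(v),\\0&\text{otherwise,}\end{cases}\tag{1.1}$$

where $\operatorname{sgn}0=0$. A *bisubmodular system* $(\mathcal F,f)$ consists of a family $\mathcal F\subseteq3^V$, containing $0$ and closed under both operations, and a function $f:\mathcal F\to\mathbf R$ with $f(0)=0$ that is *bisubmodular*:

$$f(p)+f(q)\ge f(p\sqcup q)+f(p\sqcap q)\qquad(p,q\in\mathcal F).\tag{1.2}$$

Its polyhedron is

$$\mathrm P_*(f)=\{x\in\mathbf R^V\mid \langle x,p\rangle\le f(p)\text{ for all }p\in\mathcal F\}.\tag{1.3}$$

The paper of Ando, Fujishige and Naitoh [2] has two main theorems, one for each class of systems it studies. We reprove both, together with the companion theorem from which [2] derives each of them.

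The *convex hull theorem* [2, Theorem 3.3] expresses the polyhedron of a balanced system as a convex hull of reflected base polyhedra. The proof in [2] reduces to a pointed polyhedron, locates its extreme points by the greedy theory of [1], and recovers the polyhedron from these points and its characteristic cone. The recent account of the bounded case in [11] also starts from the description of the extreme points. Our proof is one extremal argument on a coordinate line. It needs no reduction to the pointed case, no greedy algorithm and no decomposition theorem for polyhedra.

The *flow theorem* [2, Theorem 4.5] characterizes the boundaries of bidirected flows by cut inequalities. The proof in [2] builds a directed covering network, compares its cuts with the original ones by submodularity, applies the feasibility theorem for directed networks (Gale [10]), and averages the resulting flow. For finite capacities there is another known route, which treats the set of boundaries as a sum of segments (see [3] for signed graphic zonotopes, and cf. [4]). It combines the separation theorem with the decomposition of an arbitrary linear objective along a chain of signed subsets. Our proof changes the flow on one arc at a time and examines one cut. The only existence result it uses is that a continuous function attains its minimum on a compact box. In particular, Gale's theorem for real flows comes out as a special case.

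We have not found these two proofs in the literature, but their ingredients have precedents. Lemmas 2.1 and 2.2 are known facts (see [1] and [8, Section 3.5(b)]), which we prove in full. Pushing a point to both ends of a chord is the usual way to prove Minkowski's theorem on extreme points. Reading an optimal set from a minimum-norm point is Fujishige's idea [7, 8], and the last line of our flow proof reflects the $\ell_1$ min-max relation for bisubmodular polyhedra [6, 9]. Least squares is also a familiar way to prove theorems of the alternative (see [5]).

Section 2 fixes notation and proves the two lemmas. Section 3 treats balanced systems. Section 4 treats flows and uses neither the lemmas nor Section 3.

## 2. Definitions and Preliminaries

We write $e_v$ for the unit vector of $v\in V$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. The convex hull of $Q$ is $\mathcal H(Q)$. The *characteristic cone* of a nonempty polyhedron $\{x\mid Mx\le b\}$ is $\{z\mid Mz\le0\}$.

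### 2.1. Signed subsets and bidirected networks

The *support* of $p\in3^V$ is $\{v\mid p(v)\ne0\}$, and $p$ is an *orthant* if its support is $V$. We write $p\sqsubseteq q$ if $q$ agrees with $p$ on the support of $p$. Checking (1.1) in each coordinate gives

$$p+q=(p\sqcup q)+(p\sqcap q).\tag{2.1}$$

A *bidirected network* $\mathcal N$ on $V$ has a finite arc set $A$. Each arc $a$ has a capacity $c(a)\in[0,+\infty]$ and a boundary

$$\partial a=\sigma e_v+\tau e_w\qquad(v,w\in V,\ \sigma,\tau\in\{\pm1\}),\tag{2.2}$$

where $v=w$ is allowed if $\sigma=\tau$. A *flow* is a vector $\varphi\in\mathbf R^A$ with $0\le\varphi\le c$. Its *boundary* is $\partial\varphi=\sum_a\varphi(a)\partial a$, and $\partial\Phi$ denotes the set of boundaries of flows. The *cut function* is

$$\kappa(p)=\sum_{a:\ \langle\partial a,p\rangle>0}c(a)\langle\partial a,p\rangle\qquad(p\in3^V).\tag{2.3}$$

We let $\mathrm P_*(\kappa)$ be the set of $x\in\mathbf R^V$ with $\langle x,p\rangle\le\kappa(p)$ for all $p\in3^V$.

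### 2.2. Base polyhedra and tight signed subsets

Fix a bisubmodular system $(\mathcal F,f)$. For $x\in\mathbf R^V$, the slack

$$g_x(p)=f(p)-\langle x,p\rangle\qquad(p\in\mathcal F)$$

is bisubmodular by (2.1). Call $p\in\mathcal F$ *tight* for $x$ if $g_x(p)=0$. For an orthant $s\in\mathcal F$ put

$$\mathrm B_s(f)=\{x\mid g_x(s)=0,\ \ g_x(p)\ge0\text{ for all }p\in\mathcal F\text{ with }p\sqsubseteq s\}.\tag{2.4}$$

Reflecting the coordinates in which $s$ is negative turns this set into an ordinary base polyhedron.

**Lemma 2.1:** *For every orthant $s\in\mathcal F$ we have $\mathrm B_s(f)=\{x\in\mathrm P_*(f)\mid s\text{ is tight for }x\}$.*

(Proof) The inclusion $\supseteq$ is immediate. Let $x\in\mathrm B_s(f)$ and $p\in\mathcal F$. Since $s$ is an orthant, $p\sqcup s\sqsubseteq s$ and $p\sqcap s\sqsubseteq s$. Hence $g_x(p)=g_x(p)+g_x(s)\ge g_x(p\sqcup s)+g_x(p\sqcap s)\ge0$. □

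**Lemma 2.2:** *If $x\in\mathrm P_*(f)$ has no tight orthant, there is $v\in V$ such that $q(v)=0$ for every tight $q$.*

(Proof) As $g_x$ is nonnegative and bisubmodular, its zeros are closed under $\sqcup$. They include $0$. Choose a tight $p$ whose support is as large as possible, and choose $v$ outside that support. For any tight $q$, the tight vector $p\sqcup(p\sqcup q)$ equals $p$ on the support of $p$ and equals $q$ elsewhere. The choice of $p$ forces $q(v)=0$. □

## 3. Balanced Bisubmodular Systems

A system $(\mathcal F,f)$ is *balanced* if $s,-s\in\mathcal F$ for some orthant $s$. For the convex hull theorem we need only the following consequence:

$$\text{for each }v\in V\text{ there are }p,q\in\mathcal F\text{ with }p(v)=1\text{ and }q(v)=-1.\tag{3.1}$$

**Theorem 3.1** (cf. [2, Theorem 3.3]): *If a bisubmodular system $(\mathcal F,f)$ is balanced, or more generally satisfies (3.1), then*

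$$\mathrm P_*(f)=\mathcal H\Big(\bigcup\{\mathrm B_s(f)\mid s\in\mathcal F\text{ is an orthant}\}\Big).\tag{3.2}$$

(Proof) Let $H$ be the right-hand side. Lemma 2.1 gives $H\subseteq\mathrm P_*(f)$. Suppose the inclusion is strict, and choose $x\in\mathrm P_*(f)\setminus H$ with as many tight members of $\mathcal F$ as possible. No orthant is tight for $x$, so by Lemma 2.2 all tight members vanish at some $v$. They therefore stay tight on the whole line $x+\mathbf Re_v$.

By (3.1), this line meets $\mathrm P_*(f)$ in a bounded segment. At each end of the segment some $p\in\mathcal F$ with $p(v)\ne0$ is tight as well. By the choice of $x$, both ends lie in $H$. Thus $x\in H$, a contradiction. □

Condition (3.1) is strictly weaker than balancedness. For example, on three elements the family $\{p\mid p(u)+p(v)\le0\text{ for all }u\ne v\}$ satisfies (3.1) and contains no two opposite orthants.

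We turn to the characterization by cones, which was not needed above. First we check that $\mathrm B_s(f)$, and hence $\mathrm P_*(f)$, is nonempty whenever $s\in\mathcal F$ is an orthant. Restrict the system to $\{p\in\mathcal F\mid p\sqsubseteq s\}$. The polyhedron of the restriction contains $-\lambda s$ for large $\lambda$, so we can choose a point of it with the most tight members. If $s$ were not tight, we could take $v$ from Lemma 2.2 and move in the direction $s(v)e_v$ until a further member became tight, the move being bounded by the inequality for $s$. So the chosen point lies in $\mathrm B_s(f)$.

The proof of the next theorem in [2] uses the signed Birkhoff theorem. We replace it by an intersection-and-union argument like that of the lattice Stone–Weierstrass theorem.

**Theorem 3.2** ([2, Theorem 3.2]): *A bisubmodular system $(\mathcal F,f)$ is balanced if and only if $\mathrm B_s(f)$ and $\mathrm P_*(f)$ have the same characteristic cone for some orthant $s\in\mathcal F$.*

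(Proof) Let $s\in\mathcal F$ be an orthant. The cone of $\mathrm P_*(f)$ is $C=\{z\mid\langle z,p\rangle\le0\text{ for all }p\in\mathcal F\}$. By Lemma 2.1, that of $\mathrm B_s(f)$ is $\{z\in C\mid\langle z,s\rangle=0\}$. They coincide if $-s\in\mathcal F$.

Suppose conversely that they coincide. Coordinate reflections commute with $\sqcup$ and $\sqcap$, so we may assume $s=-\mathbf 1$. For all $u,v\in V$, possibly equal, we then have $e_u+e_v\notin C$. Thus some $p_{uv}\in\mathcal F$ has $p_{uv}(u)+p_{uv}(v)>0$, and in particular $p_{vv}(v)=1$.

If $p_{uv}(v)=1$, put $q_{uv}=p_{uv}$. Otherwise $p_{uv}(u)=1$ and $p_{uv}(v)=0$, and we put $q_{uv}=p_{uv}\sqcup p_{vv}$. In both cases $q_{uv}(v)=1$ and $q_{uv}(u)\ge0$. For fixed $v$, the intersection of the $q_{uv}$ over all $u$ is therefore a nonnegative member of $\mathcal F$ with value $1$ at $v$. The reduced union of these members over all $v$ is $\mathbf 1=-s$. □

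## 4. Flows in Bidirected Networks

We use the following fact about real numbers $\alpha$ and $\beta$:

$$\text{if }\operatorname{sgn}\alpha+\operatorname{sgn}\beta\text{ is positive (negative), then so is }\alpha+\beta.\tag{4.1}$$

Indeed, a positive sum of signs means that one number is positive and the other is nonnegative. The negative case is symmetric.

**Theorem 4.1** ([2, Theorem 4.5]): *Every bidirected network satisfies $\partial\Phi=\mathrm P_*(\kappa)$.*

(Proof) For a flow $\varphi$ and $p\in3^V$, comparing terms gives

$$\langle\partial\varphi,p\rangle=\sum_{a\in A}\varphi(a)\langle\partial a,p\rangle\le\kappa(p).\tag{4.2}$$

Thus $\partial\Phi\subseteq\mathrm P_*(\kappa)$.

Now let $x\in\mathrm P_*(\kappa)$. Replace every infinite capacity by $\|x\|_1$. Any value $\kappa(p)$ that changes is still at least $\|x\|_1\ge\langle x,p\rangle$, so $x$ remains in $\mathrm P_*(\kappa)$. The flows now form a compact box. Choose a flow $\varphi$ minimizing $\|x-\partial\varphi\|^2$, and put

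$$r=x-\partial\varphi,\qquad p(v)=\operatorname{sgn}r(v)\quad(v\in V).$$

Adding $t$ to $\varphi(a)$ changes $\|r\|^2$ by $-2t\langle\partial a,r\rangle+t^2\|\partial a\|^2$. If $\langle\partial a,p\rangle>0$, then $\langle\partial a,r\rangle>0$, by (4.1) with $\alpha=\sigma r(v)$ and $\beta=\tau r(w)$ in the notation of (2.2). A small increase of $\varphi(a)$ would then reduce the error, so $\varphi(a)=c(a)$. Likewise, $\langle\partial a,p\rangle<0$ forces $\varphi(a)=0$. Hence (4.2) holds with equality, and

$$\|r\|_1=\langle r,p\rangle=\langle x,p\rangle-\kappa(p)\le0.\tag{4.3}$$

Therefore $x=\partial\varphi$. □

In [2] the flow theorem is deduced from a theorem on the covering network. We can now go in the other direction. The *signed covering network* (see [2, 12]) is the directed network on $\tilde V=V\times\{\pm1\}$ in which each arc (2.2) is replaced by the two arcs

$$(v,\sigma)\to(w,-\tau),\qquad(w,\tau)\to(v,-\sigma),\tag{4.4}$$

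both of capacity $c(a)$. Let $\tilde\kappa(U)$ be the total capacity of the arcs leaving $U\subseteq\tilde V$, and write $y(U)=\sum_{u\in U}y(u)$. The base polyhedron of this network is

$$\mathrm B(\tilde\kappa)=\{y\in\mathbf R^{\tilde V}\mid y(\tilde V)=0,\ \ y(U)\le\tilde\kappa(U)\text{ for all }U\subseteq\tilde V\}.$$

For $x\in\mathbf R^V$ define $\tilde x(v,\sigma)=\sigma x(v)$.

**Theorem 4.2** ([2, Theorem 4.4]): *Every bidirected network satisfies $\mathrm P_*(\kappa)=\{x\in\mathbf R^V\mid\tilde x\in\mathrm B(\tilde\kappa)\}$.*

(Proof) Let $x\in\mathrm P_*(\kappa)$, and write $x=\partial\varphi$ by Theorem 4.1. Send $\varphi(a)$ along both arcs (4.4), for every $a$. The vector of net outflows is then $\tilde x$. Its entries sum to zero, and the net outflow from $U$ is at most $\tilde\kappa(U)$. So $\tilde x\in\mathrm B(\tilde\kappa)$.

Conversely, let $\tilde x\in\mathrm B(\tilde\kappa)$ and $p\in3^V$, and put $U=\{(v,p(v))\mid p(v)\ne0\}$. For an arc (2.2) write $\alpha=\sigma p(v)$ and $\beta=\tau p(w)$. The first arc in (4.4) leaves $U$ exactly when $\alpha=1$ and $\beta\ge0$, and the second exactly when $\beta=1$ and $\alpha\ge0$. So the number of them that leave $U$ is $\max\{\alpha+\beta,0\}$. Hence $\langle x,p\rangle=\tilde x(U)\le\tilde\kappa(U)=\kappa(p)$. □

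Neither proof used the bisubmodularity of $\kappa$. To confirm that $\mathrm P_*(\kappa)$ is a bisubmodular polyhedron, we verify it arc by arc.

**Theorem 4.3** ([2, Theorem 4.3]): *The cut function of a bidirected network satisfies (1.2) on $3^V$. Consequently, its restriction to $\{p\mid\kappa(p)<+\infty\}$ gives a bisubmodular system.*

(Proof) Let $j=p\sqcup q$ and $m=p\sqcap q$, so that $m\sqsubseteq j$, and consider an arc (2.2). If $\langle\partial a,m\rangle>0$, one of $\sigma m(v)$ and $\tau m(w)$ is $1$. The same term is $1$ for $j$, so $\langle\partial a,j\rangle\ge0$. By this and the symmetric statement, the two inner products never have opposite signs. With $t^+=\max\{t,0\}$, identity (2.1) now gives

$$\langle\partial a,j\rangle^++\langle\partial a,m\rangle^+=\langle\partial a,p+q\rangle^+\le\langle\partial a,p\rangle^++\langle\partial a,q\rangle^+.$$

Multiplying by $c(a)$, with $\infty\cdot0=0$, and summing over $a$ proves (1.2). Since $\kappa\ge0$ and $\kappa(0)=0$, the set on which $\kappa$ is finite contains $0$ and is closed under $\sqcup$ and $\sqcap$. □
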